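# Derivative Action Play with Local Utility Measurements in Arbitrary Finite Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider repeated matrix games in which each player sees only its own actions and the utilities that they earn. Derivative action fictitious play (FP) and gradient play (GP) are defined in terms of opposing actions. Arslan and Shamma showed that both can be reproduced from utility measurements when utilities are sums of pairwise terms. We remove this restriction and quantify the cost of the missing information. Our main result is a utility measurement rule that, in every finite game, asymptotically plays the very strategies that FP or GP would prescribe. Its total deviation over $K$ stages is at most $K^{1/3+o(1)}$. For FP, no rule achieves a smaller exponent, even in a $2\times2$ game. The rule inherits the local convergence, global convergence, and non-convergence properties of the action measurement dynamics. With noisy measurements, the worst-case exponent for FP becomes $2/3$, whereas $1/2$ is achievable in pairwise games. We also extend the analysis of the original algorithms to all finite games, with a converse, and give a negative answer to Arslan and Shamma's question on global attractivity.

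## I. OVERVIEW

Learning rules that respond only to the current empirical frequencies of play can fail to approach a Nash equilibrium [3]. Derivative action FP and GP [2] respond instead to a forecast of these frequencies, and this stabilizes many mixed equilibria. Both require a player to observe opposing actions and to know its own utility function.

Arslan and Shamma [1] gave versions that use only measured utilities. They showed that in *pairwise* games these versions have the same mean dynamics as the originals, up to a change of coordinates. Consequently, they converge with positive probability to any asymptotically stable equilibrium [1, Theorems 4.1 and 4.2]. The pairwise assumption is central to the argument. A player needs its utility against averaged strategies, but it measures an average of utilities. These quantities agree when utility is affine in the opposing profile, and generally differ otherwise.

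Related work avoids this difficulty in several ways. Leslie and Collins [4] obtain the smooth best response equation in general games by using two time scales. There the strategy takes the role of the empirical frequency, so the resulting play is not that of FP. Their individual Q-learning [5] is close to the rule of [1] without derivative action. Higher-order replicator dynamics [6], [7] respond to the current payoff vector and need no forecast of opposing play. For these, Toonsi and Shamma [6] prove local learnability from utility measurements in general games. Single sample FP [10] estimates utilities against empirical frequencies, but uses observed actions. Finally, search procedures [8], [9] reach equilibria of generic games from utilities alone, without reproducing a prescribed dynamic.

This paper asks how faithfully derivative action play itself can be reproduced in an arbitrary finite game. We measure the total deviation, over $K$ stages, from the strategies that fully informed players would use after the same history.

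- Theorem 4.1 achieves deviation $K^{1/3+o(1)}$ in every game and proves the conclusions of [1] without the pairwise assumption. This is below the scale $\sqrt K$ of ordinary sampling errors, so it is new even for two players.
- Theorem 4.2 shows that the exponent $1/3$ is optimal for FP.
- Theorem 4.3 treats the unmodified algorithms of [1] in every game. They reach linearly stable equilibria with positive probability and linearly unstable ones with probability zero.
- Theorem 4.4 shows that, under measurement noise, pairwise games are strictly easier than general games.
- Proposition 5.1 answers the first question in the conclusion of [1].

Several tools are borrowed. Recovering a polynomial from its values along a line is familiar from stochastic optimization [11] and program testing [12]. Tracking a moving quantity through its increments is related to gradient transport [13]. The exponent $2/3$ reflects the same tradeoff as in partial monitoring [14]. The stochastic approximation arguments follow Benaïm [15] and Pemantle [16].

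**Notation**

— $\Delta(m)$ is the simplex in $\mathbb R^m$, and $\mathbf v^\ell$ is its $\ell$th vertex. Subscripts index players and superscripts index components.

— $\Pi_\varepsilon$ is the Euclidean projection onto $\{s\in\Delta(m):s\ge\varepsilon\mathbf 1\}$, where $0<\varepsilon<1/m$.

— $\sigma$ is the logit function, $\sigma(x)^\ell=e^{x^\ell}/\sum_j e^{x^j}$.

— $c$ and $C$ are positive deterministic constants that may change from line to line. They may depend on the game and the parameters, but not on time.

## II. SETUP

### A. Matrix Games

There are $n$ players. Player $\mathcal P_i$ has $m_i$ actions and utility function $U_i$. For vectors $u_j\in\mathbb R^{m_j}$ with $\mathbf 1^Tu_j=1$, define

$$G_i^\ell(u_{-i})=\sum_{a_{-i}}U_i(\ell,a_{-i})\prod_{j\ne i}u_j^{a_j},$$

and write $G=(G_1,\dots,G_n)$. The game is *pairwise* if $G_i(u_{-i})=\sum_{j\neq i}M_{ij}u_j$ for some matrices $M_{ij}$. For $\tau>0$, a *smoothed Nash equilibrium* is a profile satisfying $p_i^*=\sigma(G_i(p^*_{-i})/\tau)$ for all $i$.

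### B. Repeated Games with Restricted Information

At stage $k=0,1,\dots$, player $\mathcal P_i$ draws an action $a_i(k)$ from its strategy $p_i(k)$ and measures $Y_i(k)$. Except in Section IV-E, we take $Y_i(k)=U_i(a(k))$, as in [1].

In a *utility measurement rule*, $p_i(k)$ depends only on $k$, on the player's own past actions and measurements, and on a private random seed drawn before play. Let $\mathcal F_k$ be generated by all seeds and by all actions and measurements before stage $k$. Given $\mathcal F_k$, the actions $a_i(k)$ are independent with distributions $p_i(k)$.

## III. REVIEW OF DERIVATIVE ACTION PLAY

### A. Derivative Action FP and GP

Fix $\gamma,\lambda>0$. Starting from probability vectors, let

$$q_i(k+1)=q_i(k)+\frac{\mathbf v^{a_i(k)}-q_i(k)}{k+1},\qquad r_i(k+1)=r_i(k)+\lambda\,\frac{q_i(k)-r_i(k)}{k+1}.\tag{1}$$

The *forecast* of $\mathcal P_i$ is $f_i=q_i+\kappa(q_i-r_i)$. With action measurements, players use

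$$p_i^\circ(k)=\Psi_i\big(q_i(k),G_i(f_{-i}(k))\big),\tag{2}$$

where

$$\text{FP: }\ \kappa=\gamma\lambda,\ \ \Psi_i(q_i,g)=\sigma(g/\tau);\qquad \text{GP: }\ \kappa=\lambda,\ \ \Psi_i(q_i,g)=\Pi_\varepsilon[q_i+\gamma g].$$

Both maps $\Psi_i$ are Lipschitz. Whatever actions are played, $q,r,f$ are bounded by a constant and have increments $O(1/k)$. The associated differential equation is

$$\dot q=\Psi(q,G(f))-q,\qquad \dot r=\lambda(q-r).\tag{3}$$

As in [1], an *equilibrium* $p^*$ means a smoothed Nash equilibrium for FP, and a Nash equilibrium with $p^*>\varepsilon\mathbf 1$ for GP. Then $(p^*,p^*)$ is stationary for (3), and (3) is smooth near it. We write $A$ for the Jacobian at this point.

### B. Utility Measurements in Pairwise Games

The processing of [1] is

$$\begin{aligned}\overline U_i^\ell(k+1)&=\overline U_i^\ell(k)+\frac{1[a_i(k)=\ell]}{(k+1)p_i^\ell(k)}\big(Y_i(k)-\overline U_i^\ell(k)\big),\\ \overline W_i(k+1)&=\overline W_i(k)+\frac{\lambda}{k+1}\big(\overline U_i(k)-\overline W_i(k)\big),\\ p_i(k)&=\Psi_i\big(q_i(k),\ \overline U_i(k)+\kappa(\overline U_i(k)-\overline W_i(k))\big).\end{aligned}\tag{4}$$

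The main theorems of [1] assert that $\mathrm{Prob}[p(k)\to p^*]>0$ if the game is pairwise and $(p^*,p^*)$ is asymptotically stable for (3).

### C. Probabilities of Convergence

We will use recursions, in a finite-dimensional affine space, of the form

$$X(k+1)=X(k)+\frac{1}{k+1}\big(h(X(k))+\xi(k)+\beta(k)\big).\tag{5}$$

Here $h$ is locally Lipschitz, $X(k)$ and $\beta(k)$ are $\mathcal F_k$-measurable, and $\mathbf E[\xi(k)|\mathcal F_k]=0$. Suppose that $X(k)$ is bounded, $\sum_k\xi(k)/(k+1)$ converges, and $\beta(k)\to0$. Then the limit set of $X(k)$ is compact and invariant for $\dot X=h(X)$ [15, Proposition 4.1 and Theorem 5.7]. We call this the *limit set theorem*.

**Lemma 3.1:** Let $h(X^*)=0$. Assume that $h$ is smooth near $X^*$ and that $|\xi(k)|\le C$ whenever $X(k)$ is near $X^*$.

1) If $X^*$ is asymptotically stable, there is $\eta>0$ such that the event
$$\Big\{|X(j)-X^*|\le\eta,\ \ \sup_{k\ge j}|\beta(k)|\le\eta,\ \ \beta(k)\to0,\ \ X(k)\not\to X^*\Big\}$$
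has probability at most $C/j$ given $\mathcal F_j$.

2) Let $\psi$ be a left eigenvector of $h'(X^*)$ whose eigenvalue has positive real part. Assume that $\mathbf E[|\psi^T\xi(k)|^2\,|\,\mathcal F_k]\ge c$ whenever $X(k)-X^*$ and $\beta(k)$ are small. Assume also that, almost surely, $|\beta(k)|\le\bar\beta(k)$ for all large $k$, where $\bar\beta(k)\to0$ is deterministic and $\sum_{k\ge j}\bar\beta(k)/k=o(j^{-1/2})$. Then $\mathrm{Prob}[X(k)\to X^*]=0$.

*Proof:* 1) Take a small compact neighborhood $\mathcal O$ of $X^*$ inside its basin. Take a ball around $X^*$ whose forward orbit has closure in the interior of $\mathcal O$. There is $T$ such that, at all times beyond $T$, the flow maps this ball into the ball of half its radius.

Apply Gronwall's inequality on successive intervals of length between $T$ and $T+1$ in the time scale $\sum 1/(k+1)$. For small $\eta$ and large $j$, it shows that $X(k)$ stays in $\mathcal O$, provided the partial sums of
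$$\sum_{k\ge j}\frac{1[X(k)\in\mathcal O]\,\xi(k)}{k+1}$$
never exceed $\eta$ in norm. By Kolmogorov's inequality, this proviso fails with probability at most $C/j$. The series converges almost surely. The limit set theorem completes the proof, since $\{X^*\}$ is the only nonempty compact invariant subset of the basin.

2) The center-stable manifold theorem provides a locally invariant $C^2$ graph over the center-stable subspace. Let $w(X)$ be the unstable component of $X-X^*$ minus the height of this graph. Then $w'(X^*)$ is the spectral projection onto the unstable subspace.

By invariance, $w'(X)h(X)=\Lambda(X)w(X)$, where $\Lambda$ is continuous and $\Lambda(X^*)$ is the unstable part of $h'(X^*)$. Choose an inner product and a small neighborhood $\mathcal O$ such that $\langle v,\Lambda(X)v\rangle\ge0$ for $X\in\mathcal O$.

Call $k$ *good* if $X(k)\in\mathcal O$ and $|\beta(k)|\le\bar\beta(k)$. Put $\rho_k=|w(X(k))|$ and $e_k=C(\bar\beta(k)/k+k^{-2})$. At large good $k$, Taylor's formula shows that the conditional mean of $w(X(k+1))$ has norm at least $\rho_k-e_k$. The assumption on $\psi$ shows that its conditional variance is at least $ck^{-2}$. Hence $|\rho_{k+1}-\rho_k|\le C/k$ and

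$$\mathbf E[\rho_{k+1}|\mathcal F_k]\ge\rho_k-e_k,\qquad \mathbf E[\rho_{k+1}^2|\mathcal F_k]\ge\rho_k^2-2\rho_ke_k+ck^{-2}.$$

Fix a small $\delta>0$. For large $j$, let $\nu$ be the first $k\ge j$ that is not good or has $\rho_k\ge\delta/\sqrt j$. If $\nu>j$, optional stopping gives
$$4\delta^2/j\ \ge\ (c/j)\,\mathrm{Prob}[\nu=\infty|\mathcal F_j]-o(1/j).$$
Thus $\nu<\infty$ with conditional probability at least $1/2$.

If $\nu$ is good, then until the next stage that is not good,
$$\rho_k\ge\delta/\sqrt j-o(j^{-1/2})+S_k,$$
where $S$ is a martingale started at zero with variance at most $v=C/j$. Apply the one-sided maximal inequality $\mathrm{Prob}[\inf S\le-x]\le v/(v+x^2)$ with $x=\delta/(2\sqrt j)$. With conditional probability at least some $c_0>0$ independent of $j$, either a stage $k\geq j$ is not good or $\rho_k\not\to0$.

For each $j_0$, the event that all $k\ge j_0$ are good and $X(k)\to X^*$ therefore has probability at most $1-c_0$ given $\mathcal F_j$, for all large $j$. By Lévy's zero-one law it is null. Take the union over $j_0$. ∎

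The next lemma will verify the noise condition in part 2.

**Lemma 3.2:** Let $h(X)=A_0X+\Phi(P(X))$, where $A_0$ is Hurwitz, $P(X)$ is a strategy profile, and $P(X^*)=p^*$ is completely mixed. Assume $P$ and $\Phi$ are smooth near $X^*$ and $p^*$. For $a$ drawn from $p^*$, put $\zeta=(\mathbf v^{a_i}-p_i^*)_i$ and $\Sigma=\mathbf E[\zeta\zeta^T]$. If a random vector $\xi^*$ satisfies
$$\mathbf E[\xi^*\zeta^T]=\Phi'(p^*)\Sigma,\tag{6}$$
then $\mathbf E|\psi^T\xi^*|^2>0$ for every left eigenvector $\psi$ of $h'(X^*)$ whose eigenvalue has positive real part.

*Proof:* Otherwise $\psi^T\Phi'(p^*)\Sigma=0$. The range of $\Sigma$ is the tangent space of the product of simplices, which contains the range of $P'(X^*)$. Hence $\psi^Th'(X^*)=\psi^TA_0$. This is impossible because $A_0$ is Hurwitz. ∎

## IV. DERIVATIVE ACTION ON UTILITY MEASUREMENTS IN GENERAL GAMES

Along the play of any rule, (1) and (2) define the strategies $p^\circ(k)$ that informed players would use. Define the *discrepancy*

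$$R(K)=\sum_{k<K}\sum_{i=1}^n\tfrac12\big|p_i(k)-p_i^\circ(k)\big|_1 .$$

Each term is the probability, under an optimal coupling, that a player acts differently from its informed counterpart.

### A. Utility Measurement Processing

Each player can compute its own forecast $f_i$. The task is to evaluate $G_i$ at the forecasts of the others. We use two devices.

*1) Probes:* Let $d\ge2$ be an integer. Each player holds a *base* $\pi_i\in\Delta(m_i)$ and a *query* $u_i$ with $\mathbf 1^Tu_i=1$. A *probe of order $d$* lasts $d+1$ stages. At its stage $s=0,\dots,d$, player $\mathcal P_i$ uses

$$x_{i,s}=\bar\pi_i+\theta_s(u_i-\bar\pi_i),\qquad \bar\pi_i=\Big(1-\frac1d\Big)\pi_i+\frac{\mathbf 1}{dm_i},\qquad\theta_s=sd^{-6}.$$

From its actions $a_{i,s}$ and measurements $Y_{i,s}$, it forms the output

$$Z_i=\sum_{s=0}^dw_s\,\frac{Y_{i,s}}{x_{i,s}^{a_{i,s}}}\,\mathbf v^{a_{i,s}},\qquad w_s=\prod_{t\ne s}\frac{1-\theta_t}{\theta_s-\theta_t}.$$

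**Lemma 4.1:** Suppose that $n$, all $m_i$, and all $|u_i|_\infty$ are at most $d$. Then $x_{i,s}$ is a probability vector with components at least $1/(2d^2)$, and $|x_{i,s}-\pi_i|_1\le3/d$. Moreover, $|Z_i|\le Cd^{9d}$, and the mean of $Z_i$ given the history before the probe is $G_i(u_{-i})$.

*Proof:* The components of $\bar\pi_i$ are at least $d^{-2}$, and $|x_{i,s}-\bar\pi_i|_\infty\le(d+1)d^{-5}\le d^{-2}/2$. Together with $|w_s|\le d^{6d}$, this gives the bounds.

The mean of $Z_i$ is $\sum_sw_sg(\theta_s)$, where $g(\theta)=G_i(\bar\pi_{-i}+\theta(u_{-i}-\bar\pi_{-i}))$. This polynomial has degree at most $n-1$. By Lagrange interpolation, the sum equals $g(1)$. ∎

*2) Expansions with common weights:* The second device writes every forecast as a combination of pure actions, with weights that do not depend on the forecast.

**Lemma 4.2:** Let $d\ge2$, $T\ge1$, and $J=2T+2$. There are real numbers $\alpha_1,\dots,\alpha_J$ with sum one, depending only on $d$ and $T$, with the following property. If $m\le d$, $u\in\mathbb R^m$, $\mathbf 1^Tu=1$, and $|u|_\infty\le d$, then there are actions $\ell(1),\dots,\ell(J)$ such that

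$$\Big|u-\sum_t\alpha_t\mathbf v^{\ell(t)}\Big|_1\le6d^2e^{-T/d}.$$

*Proof:* Any $x\in\Delta(m)$ has a component $x^\ell\ge1/d$. Thus $x=d^{-1}\mathbf v^\ell+(1-1/d)x'$ with $x'\in\Delta(m)$. Repeat this step $T$ times and replace the last remainder by $\mathbf v^1$. This approximates $x$ within $2e^{-T/d}$, using $T+1$ fixed weights with sum one.

Now write $u=(1+d^2)x-d^2\mathbf 1/m$. The vector $x$ so defined lies in $\Delta(m)$. Expand both $x$ and $\mathbf 1/m$. ∎

*3) The probing rule:* Each player draws a seed $\omega_i$ uniformly from $[0,1)$. Epoch $b$ consists of the stages $k_b\le k<k_{b+1}$, where $k_b=b^3$. In epoch $b$, set

$$d=\lceil\log\log b\rceil,\qquad T=d\lceil4\log b\rceil,\qquad J=2T+2,\qquad N=d^{18d}\lceil\log^2b\rceil.$$

The epoch opens with a *survey*, in which $\mathcal P_i$ does the following.

1. It takes the label $\iota_i=1+\lfloor d\omega_i\rfloor$. It expands $f_i(k_b)$ by Lemma 4.2, obtaining actions $\ell_i(1),\dots,\ell_i(J)$.
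2. For each $\mathbf t=(t_1,\dots,t_d)\in\{1,\dots,J\}^d$, in lexicographic order, it runs $N$ probes of order $d$ with query $\mathbf v^{\ell_i(t_{\iota_i})}$.
3. It averages these $N$ outputs and rounds each component to the nearest utility value that it has ever measured. Call the result $z_i(\mathbf t)$.
4. It records $g_{i,b}=\sum_{\mathbf t}\alpha_{t_1}\cdots\alpha_{t_d}\,z_i(\mathbf t)$.

For $k$ in epoch $b$, let $\widehat G_i(k)$ be the value at $k$ of the affine function through $(k_{b-2},g_{i,b-2})$ and $(k_{b-1},g_{i,b-1})$. Outside the survey, the player uses

$$p_i(k)=\Psi_i\big(q_i(k),\widehat G_i(k)\big).\tag{7}$$

The base for all probes in the survey is the right side of (7) at $k=k_b$.

A survey lasts $(d+1)NJ^d=\exp(O((\log\log b)^2))=b^{o(1)}$ stages. It therefore fits in its epoch for all $b$ beyond an absolute constant $b_0\ge16$. Earlier epochs have no survey and use $g_{i,b}=\widehat G_i=0$.

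If $m_i$, or the norm of its forecast or query, exceeds $d$, a player uses its base during the probes and outputs zero. This can happen only before a deterministic time.

All strategies used are completely mixed. A player needs no information about the number of players, their action sets, or any utility function.

### B. Analysis in General Games

The following theorem states that the probing rule reproduces derivative action play in every finite game.

**Theorem 4.1:** Consider any finite game under the probing rule, for either FP or GP. Almost surely,

$$p(k)-p^\circ(k)\to0\qquad\text{and}\qquad R(K)\le K^{1/3+o(1)}.$$

Furthermore, for any equilibrium $p^*$, the probability that $p(k)\to p^*$ is

1) positive, if $(p^*,p^*)$ is locally asymptotically stable for (3);
2) one, if $(p^*,p^*)$ is globally asymptotically stable for (3) on the product of simplices;
3) zero, if $A$ has an eigenvalue with positive real part.

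In particular, the actual empirical frequencies have the mean dynamics (3), with no change of coordinates.

*Proof:* *Step 1: Surveys are accurate.* Let $\Omega_B$ be the event that

$$|g_{i,b}-G_i(f_{-i}(k_b))|\le Cb^{-3}\qquad\text{for all } i\text{ and all }b\ge B.$$

We claim that $\mathrm{Prob}[\Omega_B]\to1$, uniformly over whatever strategies are used outside the surveys. Each of the following three events has probability tending to one in this uniform sense.

First, the labels are distinct in every epoch $b\ge B$. This holds when $\min_{i\ne j}|\omega_i-\omega_j|\ge1/\log\log B$.

Second, every action profile occurs before stage $k_B$. Indeed, for large $b$, each profile has conditional probability at least $(2d^2)^{-n}$ at stage $k_b$, and these bounds have infinite sum over $b$.

Third, in every epoch $b\geq B$, each averaged component in item 3 of the survey differs from its mean by less than half the smallest gap between distinct values of $U_i$. Given the history before the survey, the $N$ probes are independent. By Lemma 4.1 and Hoeffding's inequality, each failure has probability at most $2e^{-c\log^2b}$. There are $b^{o(1)}$ components in epoch $b$, so the failure probabilities are summable.

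On the last two events, rounding is exact: $z_i(\mathbf t)$ equals $G_i$ evaluated at the pure queries of the other players. The labels are distinct, and each unused index sums out because $\sum_t\alpha_t=1$. Multilinearity therefore gives

$$g_{i,b}=G_i\Big(\Big(\sum_t\alpha_t\mathbf v^{\ell_j(t)}\Big)_{j\ne i}\Big).$$

By Lemma 4.2, each argument is within $6d^2b^{-4}$ of $f_j(k_b)$. This proves the claim. The events $\Omega_B$ increase, so almost surely one of them occurs.

*Step 2: A first error bound.* The window $[k_{b-2},k_{b+1}]$ contains $O(b^2)$ stages. On it, $q,r,f$, and $p^\circ$ vary by $O(1/b)$. The extrapolation defining $\widehat G$ has bounded coefficients. Hence, on $\Omega_B$ and in epochs $b\ge B+2$, we have $\widehat G(k)-G(f(k))=O(1/b)$. With Lemma 4.1, this gives

$$|p(k)-p^\circ(k)|\le\begin{cases}C/b&\text{outside the survey,}\\ C/\log\log b&\text{during the survey.}\end{cases}\tag{8}$$

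*Step 3: The sharp error bound.* By (1),

$$f_i(k+1)-f_i(k)=\frac{(1+\kappa)(\mathbf v^{a_i(k)}-q_i(k))-\kappa\lambda(q_i(k)-r_i(k))}{k+1}.$$

Let $\mu_b$ be the vector of right sides at $k=k_{b-2}$, with $\mathbf v^{a_i(k)}$ replaced by $p_i^\circ(k)$. For large $b$, (8) shows that the conditional mean increment of $f$ on the window is $\mu_b+O(b^{-4})$. The only exceptions are $b^{o(1)}$ survey stages, at which it is $\mu_b+O(b^{-3})$.

The martingale parts of the increments are $O(b^{-3})$. By Azuma's inequality and the Borel–Cantelli lemma, their partial sums over the window are eventually at most $Cb^{-2}\sqrt{\log b}$. Thus, on the window,

$$f(k)=f(k_{b-2})+(k-k_{b-2})\mu_b+O\big(b^{-2}\sqrt{\log b}\big).$$

Since $f$ varies by $O(1/b)$, linearizing $G$ adds an error $O(b^{-2})$. So $G(f(k))$ is also affine in $k$, up to $O(b^{-2}\sqrt{\log b})$. Extrapolation reproduces affine functions. Almost surely, for all large $k$ outside surveys, it follows that

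$$|p(k)-p^\circ(k)|\le Ck^{-2/3}\sqrt{\log k}.\tag{9}$$

There are $K^{1/3+o(1)}$ survey stages before $K$. Summing (9) proves the bound on $R(K)$.

*Step 4: Convergence.* The state $X=(q,r)$ satisfies (5), where $h$ is the field in (3) and

$$\xi=\big((\mathbf v^{a_i}-p_i)_i,\,0\big),\qquad\beta=(p-p^\circ,\,0).$$

Put $X^*=(p^*,p^*)$. By (8) and the martingale strong law, the events $p(k)\to p^*$ and $X(k)\to X^*$ agree almost surely. Every limit point of $X(k)$ lies in the product of simplices, so the limit set theorem proves 2).

For 1), let $\mathbf P_j$ be the law obtained by drawing actions from $p^*$ at all non-survey stages before $j$, and following the rule at all other stages. It is absolutely continuous with respect to the true law, because all strategies of the rule are completely mixed.

Surveys have density zero, so $\mathbf P_j[|X(j)-X^*|\le\eta]\to1$. By Steps 1 and 2, the conditions on $\beta$ in Lemma 3.1(1) also hold with $\mathbf P_j$-probability tending to one. That lemma gives $\mathbf P_j[X(k)\to X^*]>0$ for large $j$, which proves 1).

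For 3), the bounds (8) and (9) give a deterministic envelope $\bar\beta(k)\to0$ with
$$\sum_{k\ge j}\bar\beta(k)/k\le j^{-2/3+o(1)}.$$
Identity (6) holds with $\Phi(p)=(p,0)$ and $\xi^*=(\zeta,0)$. The noise covariance is continuous in $p$, so Lemmas 3.2 and 3.1(2) apply. ∎

### C. Optimality of the Exponent

Consider the $2\times2$ game

$$U_1(1,a_2)=1[a_2=1],\qquad U_1(2,a_2)=0,\qquad U_2\equiv0.\tag{10}$$

When $\mathcal P_1$ uses action 2, it learns nothing about the opposing action.

**Theorem 4.2:** Consider FP in the game (10), with any $\tau,\gamma,\lambda>0$. There is $c>0$ such that every utility measurement rule, even one designed for this game, satisfies

$$\liminf_{K\to\infty}R(K)/K^{1/3}\ge c\qquad\text{almost surely.}$$

*Proof:* Here $p_2^\circ$ is uniform, and $p_1^\circ(k)$ puts mass $\phi(f_2^1(k))$ on action 1, where $\phi(x)=(1+e^{-x/\tau})^{-1}$. The forecast $f_2^1$ stays in a fixed compact interval $I$. On $I$, the function $\phi$ is bi-Lipschitz and bounded away from 0 and 1.

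Take a block of stages $[j,j+2L)$ with $L=\lceil\Theta j^{2/3}\rceil$, where $\Theta$ is a large constant, and condition on $\mathcal F_j$. The discrepancy $\mathcal C$ accumulated in the block is a function of the actions in the block. By (1), for $k$ in the block,

$$f_2^1(k)=F_k+\sum_{j\le s<k}c_{k,s}\,1[a_2(s)=1],\qquad c_{k,s}=\frac{1+\kappa+o(1)}{j}.$$

Here $F_k$ is $\mathcal F_j$-measurable, the $c_{k,s}$ are deterministic, and the estimate is uniform as $j\to\infty$. We evaluate $\mathcal C$ under three laws for the actions.

*Independent actions.* Under $\mathbf Q$, all actions in the block are independent, $\mathcal P_2$ plays uniformly, and $\mathcal P_1$ uses action 1 with probability $\phi(\mathbf E_{\mathbf Q}f_2^1(k))$. Let $H$ be the set of stages in $[j,j+L)$ with $a_1=2$. Then $|H|\ge cL$ with probability $1-o(1)$.

Condition on all actions except $a_2(s)$ for $s\in H$. This fixes the observations of $\mathcal P_1$, and hence $p_1(k)$, throughout the block. Choose $\hat f(k)\in I$ so that $\phi(\hat f(k))$ is nearest to $p_1^1(k)$. Then

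$$\mathcal C\ge c\,\Big|\sum_k\big(f_2^1(k)-\hat f(k)\big)\Big|.$$

The sum is a constant plus a combination of $|H|$ independent fair bits, each with coefficient at least $L/(2j)$. By Erdős's Littlewood–Offord inequality [17], it lies in any given open interval of length $L/(2j)$ with probability at most $|H|^{-1/2}$. The event $\mathcal C<1$ confines it to $O(j/L)$ such intervals. Therefore

$$\mathbf Q[\mathcal C<1]\le CjL^{-3/2}+o(1)\le C\Theta^{-3/2}+o(1).$$

*Informed actions.* Under $\mathbf P^\circ$, actions are drawn from $p^\circ(k)$. By the chain rule, the relative entropy of $\mathbf Q$ with respect to $\mathbf P^\circ$ is at most
$$C\sum_k\mathrm{Var}_{\mathbf Q}\,f_2^1(k)\le CL^2/j^2\to0.$$
By Pinsker's inequality, we can fix $\Theta$ so that $\mathbf P^\circ[\mathcal C\ge1]\ge1/2$ for all large $j$.

*Actual actions.* Couple the true law with $\mathbf P^\circ$ optimally at each stage, for as long as the two paths agree. The conditional probability of separating at a stage is at most that stage's discrepancy.

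Consider the first stage at which the discrepancy accumulated along the $\mathbf P^\circ$ path, including that stage, reaches $1/4$. The paths separate at an earlier stage of the block with probability at most $1/4$. Hence, under the true law,

$$\mathrm{Prob}[\mathcal C\ge1/4\,|\,\mathcal F_j]\ge1/4.$$

Finally, partition time into consecutive blocks of this form. At least $cK^{1/3}$ of them end before $K$. The strong law for bounded martingale differences completes the proof. ∎

### D. The Original Processing Without Pairwise Structure

When stability is decided by the linearization, as in the stability criteria of [1], [2], no probing is needed.

**Theorem 4.3:** Consider any finite game under the original processing (4), for either FP or GP, from any initial condition. Let $p^*$ be an equilibrium. If $A$ is Hurwitz, then $\mathrm{Prob}[p(k)\to p^*]>0$. If $A$ has an eigenvalue with positive real part, this probability is zero.

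*Proof:* The state $X=(q,r,\overline U,\overline W)$ satisfies (5) with $\beta=0$. The mean dynamics are

$$\dot q=p-q,\quad\dot r=\lambda(q-r),\quad\dot{\overline U}=G(p)-\overline U,\quad\dot{\overline W}=\lambda(\overline U-\overline W),$$

with $p$ given by (4). Let $X^*=(p^*,p^*,G(p^*),G(p^*))$ and $M=G'(p^*)$.

In the linearization at $X^*$, the variables $V_1=\delta\overline U-M\delta q$ and $V_2=\delta\overline W-M\delta r$ obey
$$\dot V_1=-V_1,\qquad \dot V_2=\lambda(V_1-V_2).$$
On $V_1=V_2=0$, the remaining equations are the linearization of (3). The eigenvalues are therefore those of $A$, together with $-1$ and $-\lambda$.

*Stable case.* By Lemma 3.1(1), it suffices to reach any neighborhood of $X^*$ at arbitrarily late times with positive probability. Every finite sequence of actions has positive probability, so we may choose the actions.

First let each player take a most probable action. Once $k+1\ge\max(\lambda,m_1,\dots,m_n)$, all updates in (4) are convex combinations. Thus $\overline U$ and $\overline W$ remain in a fixed cube whose side contains all utility values. On this cube, the components of $p$ are at least some $p_{\min}>0$. Once $k\ge1/p_{\min}$ as well, the cube is invariant under all actions.

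From then on, draw actions independently from $p^*$. The mean square error $v_k=\mathbf E(\overline U_i^\ell(k)-G_i^\ell(p^*_{-i}))^2$ satisfies

$$v_{k+1}\le\Big(1-\frac{(p_i^*)^\ell}{k+1}\Big)v_k+\frac C{k^2},$$

so $v_k\to0$. The other components are stable linear averages, and $X(k)\to X^*$ in mean square. Suitable finite action sequences therefore exist.

*Unstable case.* On the event $p(k)\to p^*$, the strategies are bounded below. Hence $X(k)$ is bounded and $\sum\xi(k)/(k+1)$ converges almost surely. The state then follows a stable linear recursion with convergent input, so $X(k)\to X^*$.

It remains to verify (6) with $\Phi(p)=(p,0,G(p),0)$. At $X^*$, the noise is $(\zeta,0,\chi,0)$, where

$$\chi_i^\ell=\frac{1[a_i=\ell]}{(p_i^*)^\ell}\big(U_i(a)-G_i^\ell(p^*_{-i})\big).$$

We have $\mathbf E[\chi_i|a_i]=0$. For $j\ne i$, multilinearity gives $\mathbf E[\chi_i|a_j]=M_{ij}\zeta_j$, where $M_{ij}$ is the corresponding block of $M$. Hence $\mathbf E[\chi\zeta^T]=M\Sigma$, which proves (6). The noise covariance is continuous in $X$, so Lemmas 3.2 and 3.1(2) apply. ∎

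### E. Noisy Utility Measurements

Now suppose that $Y_i(k)\in[-1,1]$ and $\mathbf E[Y_i(k)|\mathcal F_k,a(k)]=U_i(a(k))$. Rounding is no longer possible.

To test a rule along nonstationary solutions of (3), we allow a *warm-up*. For $k$ below a commonly known stage, the target $p^\circ(k)$ is a fixed completely mixed profile $p^0$, and afterwards it is (2). This places the initial condition of (3) at $(p^0,p^0)$. Each player knows its own $p_i^0$.

**Theorem 4.4:** Fix the action sets and $p^0$. The upper bounds below hold for FP and GP, uniformly over utilities, noise distributions, and warm-up lengths.

1) There is a rule with $\mathbf ER(K)\le K^{2/3+o(1)}$ in every game. It satisfies $p(k)-p^\circ(k)\to0$ almost surely, as well as conclusions 1) and 2) of Theorem 4.1.
2) For $\lambda>1$, there is a rule with $\mathbf ER(K)=O(\sqrt K)$ in every pairwise game.
3) For FP with three players, two actions each, and a suitable $p^0$, every rule has worst-case $\mathbf ER(K)\ge cK^{2/3}$ for all large $K$.

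*Proof:* 1) Use the probing rule with epochs $k_b=\lceil b^{3/2}\rceil$, the same $d$, and the following survey. Put
$$\eta_b=\frac{k_b-k_{b-1}}{k_{b-1}},\qquad v_i=\frac{f_i(k_b)-f_i(k_{b-1})}{\eta_b}.$$
The vector $v_i$ is bounded. For $t=0,\dots,d$, run one probe with query $f_i(k_b)-(t/d)v_i$, and call its output $Z_{i,t}$. With $\Lambda_t$ the Lagrange basis for the nodes $t/d$, define

$$S_{i,b}=S_{i,b-1}+\sum_{t=0}^d\big(k_b\Lambda_t(0)-k_{b-1}\Lambda_t(\eta_b)\big)Z_{i,t},$$

starting from zero. Use $\widehat G_i=S_{i,b-1}/k_{b-1}$ throughout epoch $b$. During the warm-up, replace (7) by $p_i^0$.

Lemma 4.1 remains valid under noise. For large $b$, interpolation shows that the conditional mean of $S_b-S_{b-1}$ is exactly
$$k_bG(f(k_b))-k_{b-1}G(f(k_{b-1})).$$
Thus $S_b-k_bG(f(k_b))$ is a martingale from a deterministic epoch onward. Since $|\Lambda_t'|\le d^{d+1}$ on $[0,1]$, its increments are at most $C(k_b-k_{b-1})d^{Cd}=b^{1/2+o(1)}$.

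It follows that
$$|\widehat G(k)-G(f(k))|\le b^{-1/2+o(1)}=k^{-1/3+o(1)}$$
in root mean square. By Azuma's inequality, the same bound holds outside events of summable probability, whatever is played outside surveys. There are $K^{2/3+o(1)}$ survey stages before $K$. This proves the bound on $\mathbf ER(K)$. Conclusions 1) and 2) follow as in Step 4 of Theorem 4.1.

2) Feed $\widehat U_i(k)=Y_i(k)\mathbf v^{a_i(k)}/p_i^{a_i(k)}(k)$ into (1) in place of $\mathbf v^{a_i(k)}$, and combine the two states as in $f_i$. Clip the result to a fixed cube containing all possible values of $G_i(f_{-i})$, and use it in (7) after the warm-up.

The strategies are then bounded below, so $\widehat U_i(k)-\sum_{j\neq i}M_{ij}\mathbf v^{a_j(k)}$ is a bounded martingale difference. For $\lambda>1$, each input and each initial condition has weight $O(1/k)$ in $f(k)$. By linearity, the root mean square error is $O(k^{-1/2})$. Sum over $k$.

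3) Label the actions of $\mathcal P_1$ and $\mathcal P_2$ by $\pm1$, and let their utilities and measurements be zero. Let
$$U_3(a)=\vartheta\,a_1\big(a_2-\tfrac12\big)\,1[a_3=1],$$
measured as a $\pm1$ variable with this mean. The warm-up lasts $\lfloor K/2\rfloor$ stages. Under $p^0$, the actions $a_1,a_2$ have mean $1/2$ and $a_3$ is uniform. After the warm-up, the targets for $a_1,a_2$ have mean zero.

In both phases, $a_1(a_2-\frac12)$ has mean zero under the target. Its actual conditional mean $\mu(k)$ given $\mathcal F_k$ therefore satisfies $\sum_{k<K}\mu(k)^2\le CR(K)$.

Compare $\vartheta=0$ with $\vartheta=\epsilon K^{-1/3}$. We may assume $\mathbf E_\vartheta R(K)\le K^{2/3}$, since otherwise we are done. When $\vartheta=0$, the measurements of $\mathcal P_3$ are fair signs. Consider the record of $\mathcal P_3$, consisting of its seed, actions, and measurements. By the chain rule and Jensen's inequality, the relative entropy between the two laws of this record is at most
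$$\vartheta^2\sum_{k<K}\mathbf E_\vartheta\,\mu(k)^2\le C\epsilon^2.$$
For small $\epsilon$, their total variation distance is at most $1/2$.

Under $\vartheta$, we have $R(K)=o(K)$ in probability. So the means of $f_1(\lfloor sK\rfloor)$ and $f_2(\lfloor sK\rfloor)$ converge in probability, uniformly for $s\in[\frac12,1]$, to a common function $\varphi(s)$ determined by (3). This function starts at $1/2$ with negative slope. Hence $\varphi(\varphi-\frac12)\le-c$ on some interval of positive length.

On the corresponding stages, the target probability of $a_3=1$ is at most $\frac12-c_1\vartheta$ with probability $1-o(1)$, for some $c_1>0$. When $\vartheta=0$, it is exactly $\frac12$. Let $E$ be the event that the average of $p_3^1(k)$ over these stages is at most $\frac12-c_1\vartheta/2$. This event depends only on the record of $\mathcal P_3$, so
$$\mathrm{Prob}_0[E]+\mathrm{Prob}_\vartheta[E^c]\ge1/2.$$
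Each of these two events forces $R(K)\ge c\vartheta K$ in its game, apart from a set of probability $o(1)$. ∎

## V. LOCAL STABILITY NEED NOT BE GLOBAL

Arslan and Shamma asked whether a unique equilibrium that is locally stable under derivative action must be globally attractive. The answer is negative, already in Jordan's pairwise game [18]. This game has three players with two actions each, and $U_i(a)=1[a_i\ne a_{i+1}]$, with indices taken modulo 3. The proof shows that its best response cycle [19] survives every stabilizing choice of gains.

**Proposition 5.1:** For all sufficiently small $\tau$, Jordan's game has a unique smoothed equilibrium, and some $(\gamma,\lambda)$ make it exponentially stable for the FP dynamics (3). For every $(\gamma,\lambda)$ that makes it locally stable, an open set of initial conditions fails to converge to it.

*Proof:* Put $x_i=q_i^1-q_i^2$ and $\rho=1/(2\tau)$. Equilibria solve $x_i=-\tanh(\rho x_{i+1})$. A composition of three decreasing maps is decreasing, so $x=0$ is the only solution. The eigenvalues of $A$ are the roots of

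$$s^2+\big(1+\lambda-\mu(1+\gamma\lambda)\big)s+\lambda(1-\mu),\qquad\mu\in\{-\rho,\ \rho e^{\pm\mathrm i\pi/3}\}.$$

As $\lambda\to\infty$, the roots are asymptotic to $-\lambda(1-\gamma\mu)$ and $-(1-\mu)/(1-\gamma\mu)$. For $\gamma=1/\rho$, both have negative real part. Conversely, the sum of the roots shows that stability requires $\frac\rho2(1+\gamma\lambda)\le1+\lambda$. For $\rho>2$, this forces $\gamma<4\tau$.

Assume $\gamma<4\tau$. The variable $z_i=\dot r_i^1-\dot r_i^2$ obeys $\dot z_i=\lambda(\dot x_i-z_i)$, so the bound $|z_i|\le2$ is preserved. Under this bound, $f_i^1-f_i^2$ is within $8\tau$ of $x_i$.

Set $(y_1,y_2,y_3)=(x_1,-x_3,x_2)$ and $y_{j+3}=-y_j$. Fix a small $\eta>0$. For small $\tau$,

$$|\dot y_{j+1}+y_{j+1}-\operatorname{sgn}y_j|\le\eta\qquad\text{whenever }|y_j|\ge\eta.$$

Suppose that at some time

$$y_{j-1}\ge0.3,\qquad y_j\ge\eta,\qquad y_{j+1}=-a\le-\tfrac12.\tag{11}$$

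Until $y_{j+1}$ reaches $-\eta$, all three variables obey $\dot y=1-y+O(\eta)$. This takes time $\log(1+a)+O(\eta)$. After a further time $O(\eta)$, the variable $y_{j+1}$ reaches $\eta$. At that moment,

$$y_j\ge\tfrac13-O(\eta),\qquad -y_{j+2}=y_{j-1}\ge\tfrac8{15}-O(\eta).$$

For small $\eta$, this is (11) with $j+1$ in place of $j$. The solution therefore cycles forever. The initial conditions satisfying (11) and $|z_i|\le2$ contain an open set. ∎

## VI. CONCLUDING REMARKS

Derivative action FP and GP can be reproduced from local utility measurements in every finite game. For FP with exact measurements, the optimal discrepancy exponent is $1/3$, with or without pairwise structure. With noise, pairwise structure does lower the worst-case exponent.

The probing rules require a common stage counter and a common schedule. Their guarantees are asymptotic, with very large constants. Two issues left open here are 1) whether the lower bounds, proved for FP, also hold for GP, and 2) how the original processing (4) behaves in non-pairwise games when the rightmost eigenvalues of $A$ lie on the imaginary axis.
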